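\documentclass{llncs}
\usepackage{amsmath, amssymb}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{Bilinear Complexity of Group Algebras with Few Conjugacy Classes in Arbitrary Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that the group algebra $k[G]$ has bilinear complexity at least $(3-o(1))\sharp G$ for every family of finite groups with $o(\sharp G)$ conjugacy classes. The fields are arbitrary, and their characteristic may divide the group order. Pospelov obtained the constant $\frac52$ for semisimple group algebras. Our bound also holds in characteristic $p$ whenever the $p$-rank of $G$ tends to infinity. Both results follow from a structure theorem for the groups whose algebras have complexity below $(3-\eps)\sharp G$.
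\end{abstract}

\section{Introduction}

We consider lower bounds for the rank, or bilinear complexity, of multiplication in the group algebra of a finite group $G$ over a field $k$. The general bound of Alder and Strassen~\cite{AS} stays below $2\sharp G$. We ask which properties of $G$ force a larger constant, and whether the answer depends on the characteristic $p$ of $k$.

Pospelov~\cite{Po} proved two such bounds, building on Bl\"aser~\cite{Bl}. The first is $\rk k[G]\ge(\frac52-o(1))\sharp G$. It requires that $k[G]$ is semisimple and that $G$ has $o(\sharp G)$ conjugacy classes. The second requires that the Sylow $p$-subgroup equals the center and has many cyclic factors of similar orders.\footnote{This bound is stated for multiplicative complexity, with constant $2+\frac1n$, where $n$ is the index of the Sylow subgroup. The factor $n$ cancels in the computation in~\cite{Po}, so that argument already gives the constant $3$ for those groups.} It develops an idea of Chokaev, who studied commutative modular group algebras~\cite{Ch}. Zuiddam~\cite{Zu} obtained the constant $3$ for similar truncated polynomial algebras. For a single complex matrix algebra, Landsberg~\cite{La} raised $\frac52$ to $3$ using the Koszul flattenings of Landsberg and Ottaviani~\cite{LO}.

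These results leave the general modular case open. For example, take the Frobenius group of order $p(p-1)$ in characteristic $p$. It has only $p$ conjugacy classes. Yet all its simple modules are one-dimensional, and Bl\"aser's bound in terms of powers of the radical stays below $2\sharp G$.

We show that $o(\sharp G)$ conjugacy classes force $\rk k[G]\ge(3-o(1))\sharp G$ over arbitrary fields. So does an elementary abelian $p$-subgroup of growing rank, which need not be central or even normal. Our main result, Theorem~\ref{thm:main}, contains both statements. If $\rk k[G]<(3-\eps)\sharp G$, then $G$ has a normal subgroup $Z\times L$ of index at most $c=c(\eps)$. Here $Z$ is an abelian $p$-group with at most $c$ generators, and $L$ is a nilpotent group of order not divisible by $p$ with at least $\sharp L/c$ conjugacy classes. This resembles Passman's description of the group algebras with a polynomial identity~\cite[Chapter~5]{Pa}. The proof gives no explicit value of $c$, and we do not claim that the constant $3$ is optimal.

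Landsberg's argument needs an invertible Koszul matrix whose entries involve only a few vectors of a prescribed basis. In a matrix algebra it exists because the determinant is a power of a polynomial of low degree. In the example above no Koszul matrix of size greater than one is invertible. We work instead with matrices whose kernel has dimension $o(\sharp G)$. The two main steps are to construct such matrices without large simple modules (Lemma~\ref{lem:band}) and to make them sparse without a polynomial of low degree (Lemma~\ref{lem:sparse}).

Sections~\ref{sec:def} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:struct} lists the facts on groups that we use. Section~\ref{sec:alg} contains tools valid for all associative algebras. In Sect.~\ref{sec:lower} we prove the lower bounds, first in the semisimple case and then in general.

\section{Basic Definitions}\label{sec:def}

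Algebras are associative, finite-dimensional and unital. The letter $p$ denotes the characteristic of $k$. A \emph{$p'$-group} is a finite group whose order is nonzero in $k$. For $p=0$ we count only the trivial group as a $p$-group. For $p>0$ we put $q=p$ if $p$ is odd and $q=4$ if $p=2$. The \emph{$p$-rank} of $G$ is the largest $u$ such that $G$ has an elementary abelian subgroup of order $p^u$. The number of conjugacy classes is $t(G)$, and the largest normal $p$-subgroup is $O_p(G)$.

A \emph{family} is a sequence of pairs $(G_n,k_n)$ of a finite group and a field, and a \emph{subfamily} is a subsequence. We omit the index $n$. Limits, the symbol $o(\cdot)$ and the words \emph{bounded} and \emph{fixed} refer to $n$. The characteristic may vary with $n$.

For a $k$-linear map $M$ let $\rho(M)=\dim\im M$ and $\nu(M)=\dim\ker M$. A matrix $M\in A^{s\times s}$ over an algebra $A$ acts on the columns $A^s$ as an endomorphism of right $A$-modules. This defines $\rho(M)$ and $\nu(M)$, also for $s=1$. For $z\in k[G]$ we have
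\begin{equation}\label{eq:sym}
\sharp G-\dim k[G]z=\nu(z).
\end{equation}
Indeed, left and right multiplication by $z$ are adjoint for the nondegenerate form that sends $(x,y)$ to the coefficient of $1$ in $xy$.

\section{Computational Model}\label{sec:model}

The \emph{rank} $\rk A$ is the least $r$ for which there are $u_j,v_j\in A^*$ and $w_j\in A$ with
\begin{equation}\label{eq:alg}
xy=\sum_{j=1}^r u_j(x)v_j(y)w_j\qquad\text{for all }x,y\in A.
\end{equation}
Taking $y=1$ shows that the $u_j$ span $A^*$. Extending the field does not increase the rank. We therefore assume that all fields are algebraically closed, unless they are explicitly called arbitrary.

\section{Structure of Groups and Group Algebras}\label{sec:struct}

Let $\mu_d(G)\sharp G$ be the total dimension of those composition factors of the left module $k[G]$ that have dimension at most $d$, counted with multiplicity. For $H\le G$, the restriction of $k[G]$ to $H$ is a direct sum of copies of $k[H]$. Hence
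\begin{equation}\label{eq:mono}
\mu_d(H)\ge\mu_d(G).
\end{equation}
For a $p'$-group $G$, Wedderburn's theorem gives
\begin{equation}\label{eq:mut}
\mu_d(G)\le d^2\,t(G)/\sharp G.
\end{equation}

We use the following known results.

\begin{theorem}[Jennings, Lazard; {\cite[Chapters 3 and 11]{Pa}}]\label{thm:jen}
Let $p>0$, let $Q$ have order $p^u$, and let $J$ be the radical of $k[Q]$. Suppose that $Q$ has exponent dividing $q$, and that $Q'$ is central of exponent dividing $p$. Then the third dimension subgroup of $Q$ is trivial, and there are $e_1,\dots,e_u\in\{1,2\}$ with
$$
\sum_{i\ge0}\dim(J^i/J^{i+1})X^i=\prod_{j=1}^u\bigl(1+X^{e_j}+\dots+X^{(p-1)e_j}\bigr).
$$
\end{theorem}

\begin{theorem}[Thompson; {\cite[Theorem 5.3.11]{Go}}]\label{thm:crit}
A finite $p$-group $P$ has a characteristic subgroup $T$ such that $T/Z(T)$ is elementary abelian and $C_P(T)=Z(T)$.
\end{theorem}

\begin{theorem}[Burnside; {\cite[\S9]{Lam}}]\label{thm:burn}
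A subgroup of $GL(r,k)$ of exponent dividing $w$, where $w\ne0$ in $k$, has order at most $w^{r^3}$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 0.2]{LP}}]\label{thm:lp}
A nonabelian finite simple subgroup of $GL(d,k)$ has order bounded in terms of $d$, or else $p>0$ and it is of Lie type in characteristic $p$.
\end{theorem}

\begin{theorem}[Steinberg; see \cite{Hu}]\label{thm:st}
Let $S$ be a finite simple group of Lie type with field parameter $p^f$. Every simple $k[S]$-module comes from a module for the corresponding simply connected algebraic group of the form $\bigotimes_{i=0}^{f-1}L(\lambda_i)^{[i]}$. Here $L(\lambda_i)$ is a simple module whose highest weight has all coefficients below $p$, and $[i]$ is the $i$th Frobenius twist.
\end{theorem}

Finally, let $F(H)$ be the Fitting subgroup and $E(H)$ the layer of a finite group $H$. The group $E(H)$ is perfect and normal, and modulo its center it is a direct product of nonabelian simple groups. The centralizer of $F(H)E(H)$ in $H$ lies in $F(H)$. By Schur's theorem, $\sharp H'$ is bounded in terms of $[H:Z(H)]$. By Kaloujnine's theorem, a group of automorphisms that acts trivially on all factors of a series of normal subgroups is nilpotent. See~\cite{Is} for these facts.

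\section{Bounds for the Rank of Associative Algebras}\label{sec:alg}

Let $e\ge1$, $m=2e+1$ and $s=\binom me$. Let $K_i$ be the $s\times s$ matrix of the map $\Lambda^ek^m\to\Lambda^{e+1}k^m$ given by exterior multiplication with the $i$th basis vector. The \emph{Koszul matrix} is $K(x)=\sum_{i=1}^mK_i\otimes x_i$.

\begin{theorem}[{\cite[Proposition 1.8 and Theorem 1.10]{DM}}]\label{thm:kos}
Over every field, $\rho(K(\lambda))\le\binom{2e}e=\frac{e+1}{2e+1}s$ for all $\lambda\in k^m$, and $K(X)$ is invertible for some tuple $X$ of $(e+1)\times(e+1)$ matrices.
\end{theorem}

The next bound is Bl\"aser's~\cite{Bl} when $I$ is the radical. We include the proof because we need other ideals.

\begin{lemma}\label{lem:ideal}
For a nilpotent two-sided ideal $I$ of $A$ and $i\ge1$,
$$
\rk A\ge\dim A+2\dim I^i-\dim I^{2i-1}.
$$
\end{lemma}
\begin{proof}
In~\eqref{eq:alg} choose $\dim I^i$ forms $u_j$ that restrict to a basis of $(I^i)^*$. Their common kernel $X$ is a complement of $I^i$. It meets $1+I^i$, so it contains a unit. Hence the $v_j$ of the other terms span $A^*$. Choose $\dim I^i$ of these whose common kernel $Y$ is a complement of $I^i$. The span $XY$ of all products lies in the span of the remaining $r-2\dim I^i$ vectors $w_j$.

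For $0\le a,b<i$ we have $I^a=(X\cap I^a)+I^i$ and $I^b=(Y\cap I^b)+I^i$. Thus $I^{a+b}\subseteq XY+I^{a+b+1}$. By induction $A=XY+I^{2i-1}$, and the bound follows.\qed
\end{proof}

The following lemma replaces the degree argument of~\cite{Bl,La}. Its proof starts with a local search, as in the approximation of commutative rank in~\cite{BJP}. The point here is that the obstructions to deforming a kernel vector are module homomorphisms with small images. A single element of $A$ can therefore remove all of them.

\begin{lemma}\label{lem:sparse}
Let $a,\ell\ge1$ be integers and $C=8^\ell\ell(\ell+1)a$. Let $\dim A=N$, let $z\in A$ annihilate every right $A$-module of dimension at most $C$, and put $\eta=N-\dim Az$. Let $B$ lie in the span of finitely many matrices $B_j\in A^{s\times s}$. Then some linear combination $M$ of at most $sN/a$ of the $B_j$ satisfies
$$
\nu(M)\le\nu(B)+s\ell\eta+\frac{sN}{\ell+1}.
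$$
\end{lemma}
\begin{proof}
For a set $I$ of indices let $f(I)$ be the largest value of $\rho$ on the span of $\{B_j:j\in I\}$. Choose $I$ maximizing $f(I)-a\sharp I$, and choose $M$ in this span with $\rho(M)=f(I)$. Comparison with the empty set gives $\sharp I\le sN/a$. Comparison with $I\cup J$ gives
\begin{equation}\label{eq:local}
\rho\Bigl(M+\sum_{j\in J}\lambda_jB_j\Bigr)\le\rho(M)+a\ell\qquad(\sharp J\le\ell,\ \lambda_j\in k).
\end{equation}

\emph{The Schur complement.} Put $W=\ker M$ and $Y=\sum_jy_jB_j$ with commuting indeterminates $y_j$. Choose $k$-linear complements of $W$ and $\im M$, and write vectors as $v=(v',v'')$, so that
$$
M+Y=\begin{pmatrix}1+Y_{11}&Y_{12}\\Y_{21}&Y_{22}\end{pmatrix}.
$$
The second component lies in $W$ in the source, and in $A^s/\im M$ in the target. Consider the power series
$$
S(y)=Y_{22}-Y_{21}(1+Y_{11})^{-1}Y_{12}=\sum_{\alpha\ne0}S_\alpha y^\alpha .
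$$
We claim that
\begin{equation}\label{eq:coef}
\rho(S_\alpha)\le4^\ell\ell(\ell+1)a\qquad\text{for }|\alpha|\le\ell.
\end{equation}
Let $J$ be the support of $\alpha$, and substitute $y=\tau\lambda$ with a scalar vector $\lambda$ supported on $J$. Since $k$ is infinite, \eqref{eq:local} shows that $S(\tau\lambda)$ has rank at most $a\ell$ over $k((\tau))$. It thus factors through a free $k[[\tau]]$-module of rank at most $a\ell$. So its coefficient of $\tau^{|\alpha|}$ has rank at most $(\ell+1)a\ell$. This coefficient is a homogeneous polynomial in $\lambda$ with at most $4^\ell$ monomials. By interpolation $S_\alpha$ is a linear combination of at most $4^\ell$ of its values. This proves~\eqref{eq:coef}.

\emph{Lifting the kernel.} Let $W_h$ be the right $A$-module of polynomials $v=\sum_{|\beta|\le h}v_\beta y^\beta$, with $v_\beta\in A^s$, such that $w=(M+Y)v$ has no terms of degree at most $h$. Then $W_0=W$. For $h<\ell$ and $|\alpha|=h+1$ define
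$$
o_\alpha\colon W_h\to A^s/\im M,\qquad o_\alpha(v)=w_\alpha+\im M.
$$
This is a homomorphism of right $A$-modules. If all $o_\alpha(v)$ vanish, then solving $Mv_\alpha=-w_\alpha$ extends $v$ to an element of $W_{h+1}$.

We have $Sv''=w''-Y_{21}(1+Y_{11})^{-1}w'$, and the last term has order at least $h+2$. Therefore
$$
o_\alpha(v)=\sum_{\beta\le\alpha,\ \beta\ne\alpha}S_{\alpha-\beta}\,v''_\beta .
$$
There are at most $2^\ell$ summands. By~\eqref{eq:coef}, the module $\im o_\alpha$ has dimension at most $C$. Hence $o_\alpha(vz)=o_\alpha(v)z=0$ for all $\alpha$, and $vz$ extends. By induction, every vector of $Wz^\ell$ is the constant term of an element of $W_\ell$. Put $\kappa=\dim Wz^\ell$. Right multiplication by $z$ on $A^s$ has kernel of dimension $s\eta$, so $\kappa\ge\nu(M)-s\ell\eta$.

\emph{Counting degrees.} Specialize $Y$ to $\tau B$. Let $R$ be the rank of the $sN\times sN$ matrix $M+\tau B$ over $k(\tau)$. Then $R\ge\rho(B)=sN-\nu(B)$. The lifts of a basis of $Wz^\ell$ extend to a basis of $k[[\tau]]^{sN}$. In that basis, $\kappa$ columns of $M+\tau B$ are divisible by $\tau^{\ell+1}$. Every $R\times R$ minor uses at least $R-sN+\kappa$ of these columns. The ideal generated by these minors does not depend on the basis, and it contains a nonzero polynomial of degree at most $sN$. Thus $(\ell+1)(R-sN+\kappa)\le sN$. This gives $\kappa\le\nu(B)+sN/(\ell+1)$.\qed
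\end{proof}

\section{Lower Bounds}\label{sec:lower}

Let $P$ be a square matrix of polynomials with integer coefficients in $m$ noncommuting variables. Call $P$ \emph{$d$-invertible} if over every algebraically closed field it takes an invertible value at some tuple of $d\times d$ matrices. Call a family \emph{rich} if for every fixed $d$ and every fixed $d$-invertible $P$,
$$
\min_{x\in k[G]^m}\nu(P(x))=o(\sharp G).
$$
If subgroups $H\le G$ form a rich family, then so do the groups $G$, because $k[G]$ is a free $k[H]$-module.

\begin{theorem}\label{thm:rich}
Every rich family satisfies $\rk k[G]\ge(3-o(1))\sharp G$.
\end{theorem}
\begin{proof}
Let $A=k[G]$ and $N=\sharp G$. Fix $e,a,\ell$, and take $C$ from Lemma~\ref{lem:sparse}. Consider the Capelli-type polynomial
$$
f(X,Y)=\sum_\pi\operatorname{sgn}(\pi)\,X^{\pi(0)}YX^{\pi(1)}Y\dotsm YX^{\pi(C)},
$$
where $\pi$ runs over the permutations of $\{0,\dots,C\}$. It vanishes on matrices of size at most $C$, since $1,X,\dots,X^C$ are then linearly dependent. In size $C+1$, take $X$ diagonal with distinct entries and let $Y$ be the cyclic shift. Then $f(X,Y)$ is $Y^C$ times a diagonal matrix of nonzero Vandermonde determinants. So $f$ is $(C+1)$-invertible. By richness and~\eqref{eq:sym}, some value $z$ of $f$ on $A$ satisfies the hypothesis of Lemma~\ref{lem:sparse} with $\eta=o(N)$.

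Take~\eqref{eq:alg} with $r=\rk A$. We may assume that $u_1,\dots,u_N$ is a basis of $A^*$, with dual basis $b_1,\dots,b_N$. The matrices $K_i\otimes b_j$ span $\{K(x):x\in A^m\}$. By richness and Theorem~\ref{thm:kos}, this space contains a matrix with $\nu=o(N)$. Lemma~\ref{lem:sparse} gives a tuple $x$ whose components together involve at most $sN/a$ of the $b_j$, and for which
$$
\rho(K(x))\ge\frac{\ell}{\ell+1}sN-o(N).
$$
On the other hand, as a $k$-linear map,
$$
K(x)=\sum_{j=1}^rK\bigl(u_j(x_1),\dots,u_j(x_m)\bigr)\otimes w_jv_j .
$$
At least $N-sN/a$ summands vanish. Each of the others has rank at most $\frac{e+1}{2e+1}s$. Hence
$$
\liminf\frac rN\ge1-\frac sa+\frac{2e+1}{e+1}\cdot\frac{\ell}{\ell+1}.
$$
Let first $a$ and $\ell$, and then $e$, tend to infinity.\qed
\end{proof}

\begin{lemma}\label{lem:large}
If $\mu_d(G)\to0$ for every fixed $d$, then the family is rich.
\end{lemma}
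\begin{proof}
Let $P$ have size $s$ and be invertible at a tuple $X$ of $d_0\times d_0$ matrices. By Wedderburn's theorem, the action of an element of $k[G]$ can be prescribed independently on the nonisomorphic simple modules. On each of them let $x_i$ act as a direct sum of copies of $X_i$ and one zero block of size below $d_0$. The dimension of the kernel is subadditive along a composition series. Thus $\nu(P(x))\le s(\mu_d(G)+d_0/d)\sharp G$ for every $d$.\qed
\end{proof}

\subsection{Semisimple Case}

\begin{corollary}
A family of $p'$-groups with $t(G)=o(\sharp G)$ satisfies $\rk k[G]\ge(3-o(1))\sharp G$.
\end{corollary}
\begin{proof}
Combine~\eqref{eq:mut}, Lemma~\ref{lem:large} and Theorem~\ref{thm:rich}.\qed
\end{proof}

\subsection{Modular Case}

From now on $p$ may divide $\sharp G$. We give two further conditions that force the constant $3$, and then describe the groups that escape all our conditions. The first one uses the probabilistic argument of Chokaev and Pospelov~\cite{Po}.

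\begin{lemma}\label{lem:normal}
Suppose that each $G$ in a family has a normal subgroup $Q$ as in Theorem~\ref{thm:jen}, with $u\to\infty$. Then $\rk k[G]\ge(3-o(1))\sharp G$.
\end{lemma}
\begin{proof}
As $Q$ is normal, $I=Jk[G]$ is a nilpotent two-sided ideal and $I^i=J^ik[G]$. So $\dim I^i=\sharp G\cdot\mathbb P(\xi\ge i)$, where $\xi=\sum_je_j\xi_j$ and the $\xi_j$ are independent and uniform on $\{0,\dots,p-1\}$. The mean of $\xi$ is at least $u(p-1)/2$. Its variance is at most $u(p^2-1)/3\le4(\mathbb E\xi)^2/u$. Put $i=\lceil\frac23\mathbb E\xi\rceil$. Chebyshev's inequality gives $\mathbb P(\xi\ge i)\to1$ and $\mathbb P(\xi\ge2i-1)\to0$. Now apply Lemma~\ref{lem:ideal}.\qed
\end{proof}

The second condition gives rich families even when all simple modules are one-dimensional. The proof cuts a band matrix into blocks, as in rank approximation for amenable groups~\cite{El}. It then uses an approximate form of Artin's argument for the algebraic independence of automorphisms.

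\begin{lemma}\label{lem:band}
Suppose that each $G$ in a family has an abelian subgroup $B$, an element $g$ normalizing $B$, and an element $b\in B$. Put $b_i=g^{-i}bg^i$. If the order of $b^{-1}b_j$ tends to infinity for every fixed $j\ge1$, then the family is rich.
\end{lemma}
\begin{proof}
We may assume that $G=\langle B,g\rangle$. Put $R=k[B]$ and $h=[G:B]$. Then $k[G]=\bigoplus_{0\le i<h}g^iR$. Since $b_h=b$, we have $h\to\infty$. Fix a $d$-invertible matrix $P$ of size $s$ in $m$ variables, and fix a multiple $D$ of $d$. For $1\le a\le m$ put
$$
x_a=\sum_{|j|<d}g^j\phi_{aj}(b),\qquad\phi_{aj}(X)=\sum_{l=0}^{D-1}c_{ajl}X^l,
$$
with scalars $c_{ajl}$ to be chosen. For $v\in R$ we have $x_ag^iv=\sum_jg^{i+j}\phi_{aj}(b_i)v$.

\emph{Reduction to one block.} Split $\{0,\dots,h-1\}$ into intervals of length $D$ and a shorter remainder. Define a linear map $x'_a$ by keeping only the terms for which $i$ and $i+j$ lie in the same full interval. Then $\rho(x_a-x_a')\le(2dh/D+D)\sharp B$. Replacing one factor at a time in each monomial gives
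$$
\rho(P(x)-P(x'))\le c_P(2dh/D+D)\sharp B,
$$
where $c_P$ depends only on $P$.

On the first interval, $x'_a$ is the $D\times D$ band matrix over $R$ with entry $\phi_{aj}(b_i)$ in position $(i+j,i)$. Let $\Phi(c)\in R$ be the determinant of the corresponding $sD\times sD$ block of $P(x')$. By the adjugate formula, this block has kernel of dimension at most $sD\,\nu(\Phi(c))$, where $\nu$ is taken in $R$. The blocks of the other full intervals arise from it by automorphisms of $R$. Hence
\begin{equation}\label{eq:band}
\frac{\nu(P(x))}{\sharp G}\le s\,\frac{\nu(\Phi(c))}{\sharp B}+\frac{2dc_P}{D}+o(1).
\end{equation}
As $D$ is arbitrary, it suffices to show that $\min_c\nu(\Phi(c))=o(\sharp B)$ for fixed $D$.

\emph{The coefficients of $\Phi$.} Replace each $\phi_{aj}(b_i)$, $0\le i<D$, by an indeterminate $z_{aji}$. The determinant becomes a fixed integer polynomial $F(z)$, of degree $E$, say. It is nonzero over $k$, because the band matrices can be specialized to direct sums of $d\times d$ matrices that make $P$ invertible.

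Regard $\Phi$ as a polynomial in $c$ over $R$, and let $\mathfrak a\subseteq R$ be the ideal generated by its coefficients. We have $\Phi(c)=F(Vc)$, where the Vandermonde matrix $V=(b_i^l)_{0\le i,l<D}$ acts on the last index. Put $\Delta=\det V$. Substituting $c=\operatorname{adj}(V)z$ shows that the coefficients of $F(\Delta z)$ lie in $\mathfrak a$. Some coefficient of $F$ is a nonzero scalar, so $\Delta^E\in\mathfrak a$.

For $i<i'$, the number $\nu(b_{i'}-b_i)$ equals $\sharp B$ divided by the order of $b^{-1}b_{i'-i}$. Since $\Delta$ is a product of such differences, every fixed power of $\Delta$ has $\nu=o(\sharp B)$.

\emph{Choosing $c$.} Substitute $\lambda,\lambda^{E+1},\lambda^{(E+1)^2},\dots$ for the variables $c_{ajl}$. This gives $\psi\in R[\lambda]$ with coefficient ideal $\mathfrak a$ and with degree at most some fixed $E'$. Fix $L\ge1$, and consider multiplication by $\psi$ on the polynomials $\gamma\in R[\lambda]$ of degree below $L$.

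By the Dedekind--Mertens lemma~\cite{HH}, $\psi\gamma=0$ implies $\mathfrak a^L\gamma=0$, and so $\Delta^{EL}\gamma=0$. The multiplication map therefore has rank at least $L(1-o(1))\sharp B$. A product $\psi\gamma$ is determined by its values at $L+E'$ distinct scalars. Thus the rank is at most $(L+E')\max_{\lambda\in k}\rho(\psi(\lambda))$. It follows that
$$
\min_c\nu(\Phi(c))\le\Bigl(\frac{E'}{L+E'}+o(1)\Bigr)\sharp B.
$$
As $L$ is arbitrary, the proof is complete.\qed
\end{proof}

\begin{lemma}\label{lem:cent}
Suppose that a family has no rich subfamily. Let $B$ be a normal abelian $p$-subgroup of $G$ with $r$ generators, where $r$ is fixed. Then $[G:C_G(B)]$ is bounded.
\end{lemma}
\begin{proof}
We may assume $p>0$. Write $B$ additively, and view $\Gamma=G/C_G(B)$ as a group of automorphisms of $B$. For $w\ge1$, the automorphisms $\gamma$ with $w(\gamma-1)B=0$ form a group $\Gamma_w$. At most $w^r$ elements of $B$ are killed by $w$, so $\sharp\Gamma_w\le w^{r^2}$.

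First we bound the exponent of $\Gamma$. Suppose that along a subfamily the order of some $\sigma\in\Gamma$ tends to infinity. Apply Lemma~\ref{lem:band} to each of the $r$ generators $b$ in turn. Its hypothesis must fail, so on a further subfamily $(\sigma^j-1)b$ has bounded order for some fixed $j$. Since $\sigma^j-1$ divides $\sigma^{jj'}-1$, we obtain fixed $j$ and $w$ with $\sigma^j\in\Gamma_w$. This bounds the order of $\sigma$, a contradiction.

Now fix $w\ge2$ such that $\gamma^w=1$ for all $\gamma\in\Gamma$. Write $B=\ZZ_p^r/\Lambda$, where $\ZZ_p$ denotes the $p$-adic integers. If $\gamma\in\Gamma$ is trivial on $B/qB$, it is induced by a matrix $1+\alpha$ with all entries of $\alpha$ divisible by $q$. We have
$$
(1+\alpha)^w-1=w\alpha U,\qquad U=1+\sum_{i=2}^w\binom{w-1}{i-1}\frac{\alpha^{i-1}}i .
$$
Here $U$ is invertible over $\ZZ_p$, since $q^{i-1}/i\in p\ZZ_p$ for $i\ge2$. Thus $\gamma^w=1$ implies $w\alpha\ZZ_p^r\subseteq\Lambda$, that is, $\gamma\in\Gamma_w$.

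It remains to bound the group induced by $\Gamma$ on $B/qB$. If $p\le w$, then $B/qB$ has bounded order. If $p>w$, then $q=p$ and Theorem~\ref{thm:burn} applies.\qed
\end{proof}

\begin{lemma}\label{lem:layer}
Fix $d$ and $\delta>0$. In a family of groups $H$ with $\mu_d(H)\ge\delta$, the order of $E=E(H)$ is bounded.
\end{lemma}
\begin{proof}
Put $Z=Z(E)$ and $D=d^2$. By Schur's theorem it suffices to bound $E/Z$.

By~\eqref{eq:mono}, $\mu_d(E)\ge\delta$. The module $k[E]$ has a filtration with factors $\Ind_Z^E\chi$, where $\dim\chi=1$. In one such factor $V$, the composition factors of dimension at most $d$ have total dimension at least $\delta\dim V$. Let $W$ be one of them. Since $Z$ acts on $W$ by $\chi$, the module $V\otimes W^*$ is a direct sum of copies of $k[E/Z]$. Hence $\mu_D(E/Z)\ge\delta$.

For a group $S$, choose a composition factor of $k[S]$ with probability proportional to its dimension. For every $p'$-subgroup $Y$ and every simple module $W$,
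\begin{equation}\label{eq:prob}
\mathbb P(\text{the factor is isomorphic to }W)\le(\dim W)^2/\sharp Y.
\end{equation}
Indeed, a simple constituent $\chi$ of $W|_Y$ occurs exactly $[S:Y]\dim\chi$ times in $k[S]|_Y$.

Write $E/Z=S_1\times\dots\times S_u$ with $S_i$ nonabelian simple. A random composition factor for this group is a tensor product of independent random factors for the $S_i$. By~\eqref{eq:prob}, each of these is nontrivial, and so has dimension at least $2$, with probability at least $\frac12$. Since $\mu_D(E/Z)\ge\delta$, the number $u$ is bounded.

Suppose that the order of some $S=S_i$ tends to infinity along a subfamily. Let $Y$ be a largest $p'$-subgroup of $S$. Then $\sharp Y\to\infty$. Otherwise, on a subfamily, a Sylow $p$-subgroup would be a proper subgroup of bounded index, which would bound $\sharp S$. By~\eqref{eq:mono} and~\eqref{eq:prob}, $S$ has at least $\delta\sharp Y/D^2$ simple modules of dimension at most $D$. For large $n$ one of them is nontrivial, hence faithful. By Theorem~\ref{thm:lp}, $S$ is of Lie type, with field parameter $p^f$, say.

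Let $r$ be the rank of the algebraic group. By Theorem~\ref{thm:st} this group has a nontrivial representation of dimension at most $D$, so $r\le D$. Therefore $p^f\to\infty$. A tensor product of dimension at most $D$ in Theorem~\ref{thm:st} has at most $\log_2D$ nontrivial factors. A coefficient $a<p$ of $\lambda_i$ forces $\dim L(\lambda_i)\ge a+1$, by restriction to a root subgroup $SL_2$. So $S$ has at most
$$
(1+fD^r)^{\log_2D}=o(p^f)
$$
simple modules of dimension at most $D$. But a Cartan subgroup of $S$ is a $p'$-group of order at least $(p^f-1)/(r+1)$. This contradicts the lower bound $\delta\sharp Y/D^2$.\qed
\end{proof}

The last lemma adapts an argument of P.~Neumann~\cite{Ne}; see also~\cite{Eb}.

\begin{lemma}\label{lem:orb}
Let $V$ be a finite semisimple $\ZZ[H]$-module on which $H$ has at least $\theta\sharp V$ orbits, $\theta>0$. Then $[H:C_H(V)]$ is bounded in terms of $\theta$.
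\end{lemma}
\begin{proof}
Let $X$ be the union of the orbits of size at most $2/\theta$. Then $\sharp X\ge\theta\sharp V/2$ and $0\in X=-X$. The subgroup $V_0$ generated by $X$ is a submodule. It has a complement $V_1$, of order at most $2/\theta$.

Translates of $X$ by elements of word lengths $0,3,6,\dots$ with respect to $X$ are disjoint. So every element of $V_0$ is a sum of at most $6/\theta$ elements of $X$. All orbits in $V_0$ thus have size at most $(2/\theta)^{6/\theta}$.

Decompose $V_0$ into simple modules, and take $v\in V_0$ with all components nonzero. The kernel of the action on the orbit of $v$ is a normal subgroup of bounded index. It fixes a nonzero vector in each simple summand, so it acts trivially on $V_0$. Its action on $V_1$ has a kernel of bounded index.\qed
\end{proof}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is a constant $c$ with the following property. Let $k$ be an arbitrary field of characteristic $p\ge0$, and let $G$ be a finite group with
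$$
\rk k[G]<(3-\eps)\sharp G.
$$
Then $G$ has a normal subgroup $Z\times L$ of index at most $c$ such that
\begin{enumerate}
\item $Z$ is an abelian $p$-group with at most $c$ generators, trivial if $p=0$;
\item $L$ is a nilpotent $p'$-group with $t(L)\ge\sharp L/c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Otherwise there is a family with $\rk k[G]<(3-\eps)\sharp G$ whose $n$th member violates the conclusion for $c=n$. We may take the fields algebraically closed. By Theorem~\ref{thm:rich}, no subfamily is rich. By Lemma~\ref{lem:large} we can pass to a subfamily with $\mu_d(G)\ge\delta$ for fixed $d$ and $\delta>0$. We can also assume that $p=0$ throughout or $p>0$ throughout. We show that the conclusion holds with bounded $c$, which is a contradiction.

\emph{Step 1: there is a normal subgroup $H$ of bounded index such that $Z=O_p(H)$ is central in $H$ and has boundedly many generators.} For $p=0$ take $H=G$. For $p>0$ take $T\le O_p(G)$ from Theorem~\ref{thm:crit}, and put $Z=Z(T)$. Both groups are normal in $G$. Commutators in $T$ are central, and $[x,y]^p=[x^p,y]=1$. Since $p$ divides $\binom q2$, the map $x\mapsto x^q$ is a homomorphism $T\to Z$. Its kernel $Q$ is normal in $G$ and satisfies the hypotheses of Theorem~\ref{thm:jen}. By Lemma~\ref{lem:normal}, $\sharp Q\le p^r$ for a fixed $r$. All elements of order $p$ in $Z$ lie in $Q$, so $Z$ has at most $r$ generators. As $T/Q$ embeds in $Z$, the group $T$ has at most $2r$ generators. Thus $[T:Z]\le p^{2r}$.

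If $[T:Z]$ were unbounded, then on a subfamily $T$ would be nonabelian and $p\to\infty$. Take noncommuting $b,g\in T$ and $B=\langle b\rangle Z$. Then $b^{-1}b_j=[b,g]^j$ has order $p$ for $1\le j<p$. By Lemma~\ref{lem:band} this subfamily would be rich. So $[T:Z]$ is bounded.

By Lemma~\ref{lem:cent}, $G$ induces a group of bounded order on $Z$. The automorphisms of $T$ that are trivial on both $Z$ and $T/Z$ correspond to elements of $\Hom(T/Z,Z)$. There are at most $[T:Z]^r$ of these. Hence $H=C_G(T)$ has bounded index. Finally, $O_p(H)=H\cap O_p(G)=Z$, and $Z$ is central in $H$.

\emph{Step 2: the action on the Fitting subgroup.} We have $F(H)=Z\times L$ with $L$ a nilpotent $p'$-group, and $F(H)$ is normal in $G$. Put $\theta=\delta/d^2$. By~\eqref{eq:mono} and~\eqref{eq:mut}, $t(L)\ge\theta\sharp L$. It remains to bound $[H:F(H)]$.

Let $\Omega$ be the set of simple $k[L]$-modules $\chi$ for which $\dim\chi$ times the size of the $H$-orbit of $\chi$ is at most $d$. By Clifford's theorem, a simple $k[H]$-module of dimension at most $d$ restricts to a sum of members of $\Omega$. Restricting $k[H]$ to $L$ and using $\mu_d(H)\ge\delta$, we get
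$$
\sum_{\chi\in\Omega}(\dim\chi)^2\ge\delta\sharp L.
$$
Each orbit contributes at most $d^2$. So $H$ has at least $\theta\sharp L$ orbits on the simple $k[L]$-modules.

The primitive central idempotents and the class sums are two bases of the center of $k[L]$, and $H$ permutes each of them. For both bases, the number of orbits is the dimension of the fixed space. Hence $H$ has at least $\theta\sharp L$ orbits on $L$ under conjugation.

Let $V$ be the direct sum of the factors of an $H$-chief series of $L$. It is a semisimple $\ZZ[H]$-module with $\sharp V=\sharp L$. For every $h\in H$ we have $\sharp C_V(h)\ge\sharp C_L(h)$. Counting orbits by fixed points shows that $H$ has at least $\theta\sharp V$ orbits on $V$. By Lemmas~\ref{lem:layer} and~\ref{lem:orb}, the normal subgroup
$$
H_1=C_H(V)\cap C_H(E(H))
$$
has bounded index in $H$.

\emph{Step 3: $H_1\le F(H)$.} The group $C_{H_1}(L)$ centralizes $F(H)E(H)$, so it lies in $F(H)$. The quotient $H_1/C_{H_1}(L)$ is nilpotent by Kaloujnine's theorem. Hence $H_1$ is solvable.

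The group $H_1$ acts trivially on the factors of a series of $H$-normal subgroups from $1$ to $F(H)$. Intersecting with $H_1$ gives such a series for $F_1=H_1\cap F(H)=F(H_1)$. If $F_1\ne H_1$, then $H_1/F_1$ has a nontrivial abelian normal subgroup $U/F_1$. The group $U$ has a central series, so it is a nilpotent normal subgroup of $H_1$ larger than $F_1$. This is impossible. Thus $H_1\le F(H)$, and $[G:Z\times L]$ is bounded.\qed
\end{proof}

\begin{corollary}\label{cor:main}
Consider a family of finite groups over arbitrary fields. Each of the following conditions implies $\rk k[G]\ge(3-o(1))\sharp G$.
\begin{enumerate}
\item $t(G)=o(\sharp G)$.
\item The characteristic $p$ is positive and the $p$-rank of $G$ tends to infinity.
\item $G$ is a $p$-group, where $p$ is the characteristic, and the least index of an abelian subgroup tends to infinity.
\end{enumerate}
\end{corollary}
\begin{proof}
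Otherwise Theorem~\ref{thm:main} applies to a subfamily with fixed $\eps$. On this subfamily $t(G)\ge t(Z\times L)/c\ge\sharp G/c^3$. Every $p$-subgroup meets $Z$ in a subgroup of index at most $c$, so the $p$-rank is at most $c+\log_2c$. If $G$ is a $p$-group, then $L=1$ and $[G:Z]\le c$.\qed
\end{proof}

In particular, we can treat all the examples for which \cite{Po} gives the constant $\frac52$ in characteristic $0$.

\begin{corollary}
Over arbitrary fields, $\rk k[G]\ge(3-o(1))\sharp G$ holds for
\begin{enumerate}
\item symmetric groups, nonabelian simple groups, and general and special linear groups of degree at least $2$ over finite fields, as the order tends to infinity;
\item the affine Frobenius groups of order $\ell(\ell-1)$, and arbitrary nonabelian $\ell$-groups, as the prime $\ell$ tends to infinity.
\end{enumerate}
\end{corollary}
\begin{proof}
A nonabelian $\ell$-group has $t(G)\le(\ell^{-1}+\ell^{-2})\sharp G$, so Corollary~\ref{cor:main} applies. In all other cases $[G:F(G)]\to\infty$, and we use Theorem~\ref{thm:main}.\qed
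\end{proof}

\begin{remark}
The orders of $Z$ and $L$ in Theorem~\ref{thm:main} cannot be bounded. Over an infinite field, every cyclic group has $\rk k[G]<2\sharp G$ by interpolation. Requiring $L$ to be abelian would have a strong consequence for matrix multiplication. An extraspecial $2$-group of order $2n^2$ has no abelian subgroup of index below $n$, and its complex group algebra is $\mathbb C^{n^2}\times\mathbb C^{n\times n}$. We would therefore obtain $\rk\mathbb C^{n\times n}\ge(5-o(1))n^2$ as $n$ runs over the powers of $2$.
\end{remark}

\section{Conclusion}

Having $o(\sharp G)$ conjugacy classes forces rank at least $(3-o(1))\sharp G$ in every characteristic, although the reason differs from group to group. Three questions remain.

\begin{enumerate}
\item Is every family with $t(G)=o(\sharp G)$ rich? The groups covered by Lemma~\ref{lem:normal} bypass this property in our proof. By Theorem~\ref{thm:kos}, a positive answer would give border rank at least $(2-o(1))\sharp G$ for all these families.
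\item How fast must the constant $c$ in Theorem~\ref{thm:main} grow as $\eps\to0$?
\item Does Theorem~\ref{thm:main} hold for multiplicative complexity? Our use of the Koszul matrix requires a bilinear algorithm.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AS} Alder, A., Strassen, V.: On the algorithmic complexity of associative algebras. Theoret. Comput. Sci. 15 (1981)
\bibitem{Bl} Bl\"aser, M.: Lower bounds for the bilinear complexity of associative algebras. Comput. Complexity 9 (2000)
\bibitem{BJP} Bl\"aser, M., Jindal, G., Pandey, A.: A deterministic PTAS for the commutative rank of matrix spaces. Theory Comput. 14 (2018)
\bibitem{Ch} Chokaev, B.V.: Complexity of multiplication in commutative group algebras over fields of prime characteristic. Discrete Math. Appl. 20 (2010)
\bibitem{DM} Derksen, H., Makam, V.: Explicit tensors of border rank at least $2d-2$ in $K^d\otimes K^d\otimes K^d$ in arbitrary characteristic. arXiv:1709.06131
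\bibitem{Eb} Eberhard, S.: Commuting probabilities of finite groups. Bull. London Math. Soc. 47 (2015)
\bibitem{El} Elek, G.: The strong approximation conjecture holds for amenable groups. J. Funct. Anal. 239 (2006)
\bibitem{Go} Gorenstein, D.: Finite Groups. Harper and Row (1968)
\bibitem{HH} Heinzer, W., Huneke, C.: The Dedekind--Mertens lemma and the contents of polynomials. Proc. Amer. Math. Soc. 126 (1998)
\bibitem{Hu} Humphreys, J.E.: Modular Representations of Finite Groups of Lie Type. Cambridge University Press (2006)
\bibitem{Is} Isaacs, I.M.: Finite Group Theory. American Mathematical Society (2008)
\bibitem{Lam} Lam, T.Y.: A First Course in Noncommutative Rings. Springer (1991)
\bibitem{La} Landsberg, J.M.: New lower bounds for the rank of matrix multiplication. SIAM J. Comput. 43 (2014); arXiv:1206.1530
\bibitem{LO} Landsberg, J.M., Ottaviani, G.: New lower bounds for the border rank of matrix multiplication. Theory Comput. 11 (2015)
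\bibitem{LP} Larsen, M., Pink, R.: Finite subgroups of algebraic groups. J. Amer. Math. Soc. 24 (2011)
\bibitem{Ne} Neumann, P.M.: Two combinatorial problems in group theory. Bull. London Math. Soc. 21 (1989)
\bibitem{Pa} Passman, D.S.: The Algebraic Structure of Group Rings. Wiley (1977)
\bibitem{Po} Pospelov, A.: Bounds for bilinear complexity of noncommutative group algebras. arXiv:1003.4679 (2010)
\bibitem{Zu} Zuiddam, J.: A note on the gap between rank and border rank. Linear Algebra Appl. 525 (2017)
\end{thebibliography}

\end{document}
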